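\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Personalized Policy Selection with Optimal Dependence on the Context Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing one of $Z$ course sequence policies for each of $I$ students is a contextual bandit problem with $\alpha$-H\"older mean rewards on $[0,1]^W$. The optimal exponent of $I$ in the regret is known. However, the clustering bounds that attain it carry a factor $W^{\alpha/2}$ and are vacuous for fewer than $W^{W/2}$ students. This paper determines the dependence on the dimension. Suppose that each context has conditional density at most $\kappa$. First, for $I\ge e^W$ we find the minimax regret up to numerical constants: the factor $W^{\alpha/2}$ is replaced by $(\min\{\ln(\kappa Z),W\}/\sqrt W)^\alpha$. For uniform contexts and a fixed number of policies, this is smaller by a factor of order $W^\alpha$. Second, for $I\le e^W$ we give bounds that match when $\kappa Z$ is bounded. In that case average regret $\varepsilon$ requires $W^{\Theta(\varepsilon^{-2/\alpha})}$ students in high dimension. All upper bounds are attained in polynomial time.
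\end{abstract}

\section{Introduction}
A student can be described by many attributes, such as test scores and grades in individual school subjects. Every added attribute permits finer personalization, but it also enlarges the space that must be learned from a limited number of graduates. Xu, Xing and van der Schaar \cite{xu} model this task as a contextual bandit. Each of $I$ students has a context in $[0,1]^W$ and receives one of $Z$ recommendation policies, and the expected GPA is an $\alpha$-H\"older function of the context. For uniformly distributed contexts, their main guarantee \cite[Proposition 5 and Corollary 1]{xu} is a regret of order
\[
(Z\ln I+2^WW^{\alpha/2})\,I^{\frac{2\alpha+W}{3\alpha+W}}.
\]
Better tuned clustering methods \cite{lu,rz,pr,sl}, with a minimax bandit algorithm \cite{ab} in each cluster, reduce this to
\begin{equation}\label{old}
W^{\alpha/2}\,Z^{\frac{\alpha}{2\alpha+W}}I^{\frac{\alpha+W}{2\alpha+W}}.
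\end{equation}
The exponent of $I$ in \eqref{old} is optimal. Still, \eqref{old} is no better than the trivial bound $I$ unless $I>ZW^{W/2}$. Three obstacles stand in the way of an improvement.
\begin{itemize}
\item \textbf{Dimension.} Halving every coordinate once already creates $2^W$ clusters. Information must be shared between students who are far apart.
\item \textbf{Many Policies and Uneven Arrivals.} Regression on low frequencies shares information in this way, but controls only a mean squared error. Taking a maximum over $Z$ policies, under a context density as large as $\kappa$, inflates the resulting bound by $\sqrt{\kappa Z}$.
\item \textbf{Exploration.} Uniform exploration worsens the exponent of $I$, and the usual confidence intervals add logarithms of $I$.
\end{itemize}

We proceed in two steps. The first replaces the oracle by a benchmark that gives each student the best policy of a random neighbor. This benchmark loses little and consists almost entirely of low frequencies. The second learns to compete with it online. Our contributions are the following.
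\begin{itemize}
\item For every $I\ge e^W$, $Z\ge2$, $\alpha\in(0,1]$ and $\kappa\in[1,\infty]$, we prove that the minimax regret is, up to numerical constants,
\begin{equation}\label{new}
\min\left\{I,\ \left(\frac{\min\{\ln(\kappa Z),W\}}{\sqrt W}\right)^{\alpha}Z^{\frac{\alpha}{2\alpha+W}}I^{\frac{\alpha+W}{2\alpha+W}}\right\}.
\end{equation}
Uniform arrivals are the case $\kappa=1$, and arbitrary arrivals are the case $\kappa=\infty$.
\item For $I\le e^W$, we show that polynomially many students in $W$ suffice for any fixed accuracy and fixed $\kappa Z$. The bounds in this range match for bounded $\kappa Z$. In general they differ by a factor of order at most $\min\{\ln(\kappa Z),\ln(eW)\}^{\alpha/2}$.
\item The algorithms run in polynomial time and allow unknown, adaptively changing context distributions. The lower bounds use only i.i.d.\ contexts and Bernoulli rewards.
\end{itemize}

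Section II discusses earlier work. Section III constructs the benchmark, and Section IV gives the online algorithm. Section V proves the lower bounds and collects the results in Theorem~\ref{main}. Section VI concludes.

\section{Related Work}
The optimal exponent for Lipschitz and H\"older contextual bandits was established in \cite{lu,rz,pr,sl}. Later work treats higher smoothness \cite{hkm} and unknown smoothness \cite{gmw}. These results regard the dimension as a constant. Faster rates in high dimension are available under structural assumptions, such as a single index \cite{mc}. We assume no such structure.

The closest work on the role of the dimension concerns approximation and regression. Hsu et al.\ \cite{hsu} approximate Lipschitz functions on the cube in $L_2$ by trigonometric polynomials whose degree does not depend on the dimension. Part (1) of our Lemma~\ref{bench} is a version of their result. Bizeul and Klartag \cite{bk} obtain minimax rates for Lipschitz regression from subexponentially many samples, under Gaussian and other log-concave measures. For bounded $\kappa Z$, our result for $I\le e^W$ is a bandit counterpart of theirs. Random trigonometric functions are also used for regression lower bounds in \cite{liu}. Mean squared error bounds do not give the factor $\ln(\kappa Z)$ in \eqref{new}. In particular, the reduction from bandits to regression in \cite{fr} multiplies the approximation error by $\sqrt Z$.

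Our arrival model is the smoothed adversary of \cite{hrs,block}. Those papers obtain logarithmic dependence on $\kappa$ for general classes under full information, by inefficient or nonconstructive methods. The oracle-efficient algorithms of \cite{block} pay a power of $\kappa$.

Several of our tools are borrowed. Smoothing a comparator so that it has a low-degree approximation is the idea behind \cite{ck}. Lemma~\ref{conc} is the Maurey--Pisier argument \cite{pisier}, carried out on a torus. The algorithm combines elimination with stage-dependent confidence \cite{ao}, projection onto the simplex \cite{ma}, and online gradient steps \cite{zink}. The first lower bound uses a variant of the random-shift partitions of \cite{mpx}. The second draws each context from a pool of uniform candidates, as in the coupling of \cite{hrs}.

\section{Policy Personalization: Benchmark Construction}

\subsection{Problem Formulation}
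Students $i=1,\dots,I$ arrive one at a time with contexts $\theta_i\in\Theta=[0,1]^W$. Given the history, $\theta_i$ has density at most $\kappa\ge1$; the value $\kappa=\infty$ means no restriction. The system sees $\theta_i$ and selects a policy $z_i\in\{1,\dots,Z\}$, where $Z\ge2$. It then observes a normalized GPA $r_i\in[0,1]$ with conditional mean $\mu_{z_i}(\theta_i)$. We use the similarity assumption of \cite{xu}, with $\|\cdot\|$ the Euclidean norm.

\begin{assumption}\label{sim}
For some $\alpha\in(0,1]$, every $\mu_z:\Theta\to[0,1]$ satisfies $|\mu_z(\theta)-\mu_z(\theta')|\le\|\theta-\theta'\|^\alpha$.
\end{assumption}

An exponent above one would force the means to be constant. Let $\mu^*=\max_z\mu_z$, and let $z^*(\theta)$ be the smallest maximizing index. The regret is
\[
\Reg(I)=\E\sum_{i=1}^I\big(\mu^*(\theta_i)-\mu_{z_i}(\theta_i)\big).
\]
The minimax regret $R^*$ is the infimum, over algorithms that know $I,Z,W,\alpha,\kappa$, of the supremum of $\Reg(I)$ over these environments.

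The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only numerical constants, which depend on none of the five parameters. We write
\[
K=\kappa Z,\qquad p=\ln K\ge\ln2,\qquad h=(Z/I)^{1/(2\alpha+W)},
\]
and, for $I\ge3$,
\[
\Lambda=\min\{\ln I,W\},\qquad \ell=\ln(eW/\Lambda)\ge1,\qquad k=\Lambda/\ell .
\]

\subsection{Clusters and Features}
Until Section IV-C, let $\kappa<\infty$. Fix integers $m\ge1$ and $1\le d\le W$ such that $m=1$ or $d=W$, and set
\[
\delta=\frac1{m\sqrt d},\qquad\epsilon=\delta^\alpha .
\]
Divide $\Theta$ into $m^W$ cubes of side $1/m$, called clusters. Within a cluster, each $\mu_z$ varies by at most $d\epsilon$. Indeed, if $d=W$ the variation is at most $(\sqrt W/m)^\alpha=W^\alpha\epsilon$, and if $m=1$ then $d\epsilon\ge1$.

On a cluster $\C$ with lowest corner $o$, the functions
\[
\phi_\omega(\theta)=\prod_{j:\,\omega_j>0}\sqrt2\cos\big(\pi m\,\omega_j(\theta-o)_j\big),\qquad\omega\in\{0,1,2,\dots\}^W,
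\]
form an orthonormal basis for the uniform probability measure. The feature vector $\phi(\theta)$ consists of those with $\|\omega\|^2\le d$. Both its number of entries and $\|\phi(\theta)\|^2$ are at most
\begin{equation}\label{count}
\#\{\omega\in\mathbb Z^W:\|\omega\|_1\le d\}\le\binom{2W+d}{d}\le N:=(9W/d)^d .
\end{equation}
For a function $f$ on $\Theta$, let $f^\perp$ be what remains after subtracting, in each cluster, its projection onto the features. The norm of $L_2(\Theta)$ is written $\|f\|_2$.

\subsection{The Random-Neighbor Benchmark}
Let $F:\mathbb R^W\to\C$ fold space onto $\C$ by repeated reflection in its faces. For $\theta\in\C$ and a standard Gaussian vector $\xi$, define
\[
Y_\tau(\theta)=F(\theta+\tau\xi),\qquad T_\tau f(\theta)=\E f(Y_\tau(\theta)).
\]
The cosines are unchanged by folding, so
\begin{equation}\label{eig}
T_\tau\phi_\omega=e^{-\pi^2m^2\tau^2\|\omega\|^2/2}\phi_\omega .
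\end{equation}
For $\|\omega\|^2>d$ this eigenvalue is at most $e^{-\pi^2\tau^2/(2\delta^2)}$. The step $\tau\xi$ has length about $\tau\sqrt W$, but the next lemma shows that it changes a Lipschitz function only on the scale $\tau$.

\begin{lemma}\label{conc}
Let $\theta$ be uniform on $\Theta$, let $f$ be $L$-Lipschitz, and put $\Delta=f(Y_\tau(\theta))-f(\theta)$. Then $\E\Delta^2\le\tau^2L^2$, and $\E e^{\beta\Delta}\le e^{\beta^2\tau^2L^2/2}$ for all real $\beta$.
\end{lemma}
\begin{proof}
Condition on the cluster and translate it to $[0,1/m]^W$. Giving the coordinates of $\theta$ independent random signs produces a uniform point $U$ of the torus $(\mathbb R/\frac2m\mathbb Z)^W$. The map $F$ and the law of $\xi$ are invariant under sign changes. Hence $(F(U),F(U+\tau\xi))$ has the law of $(\theta,Y_\tau(\theta))$.

The function $\tilde f=f\circ F$ is periodic and $L$-Lipschitz. By mollification we may assume that it is smooth. Then $\Delta$ has the law of
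\[
\int_0^1\tau\langle\nabla\tilde f(U+t\tau\xi),\xi\rangle\,dt .
\]
For each $t$, the point $U+t\tau\xi$ of the torus is independent of $\xi$. Given this point, the integrand is a centered Gaussian with variance at most $\tau^2L^2$. Both claims follow from Jensen's inequality in $t$.
\end{proof}

The benchmark selects policy $z$ at context $\theta$ with probability
\[
q^*_z(\theta)=\Prob\big(z^*(Y_\tau(\theta))=z\big),\qquad\tau=\delta\sqrt p/2 .
\]

\begin{lemma}\label{bench}
(1) $\|\mu_z^\perp\|_2\le3\epsilon$ for every $z$. (2) $\sum_z\|(q_z^*)^\perp\|_2^2\le K^{-2}$. (3) If $\theta$ has density at most $\kappa$, then
\[
\E\Big[\mu^*(\theta)-\sum_zq^*_z(\theta)\mu_z(\theta)\Big]\le4p^\alpha\epsilon .
\]
\end{lemma}
\begin{proof}
For $\rho>0$ put $L=\rho^{\alpha-1}$ and $f_z(\theta)=\inf_{y\in\Theta}\{\mu_z(y)+L\|\theta-y\|\}$. This function is $L$-Lipschitz. Since $t^\alpha\le\rho^\alpha+Lt$ for $t\ge0$, we have $0\le\mu_z-f_z\le\rho^\alpha$. Writing $\Delta_z$ for the increment of $f_z$, we get
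\begin{equation}\label{incr}
|\mu_z(Y_\tau(\theta))-\mu_z(\theta)|\le\rho^\alpha+|\Delta_z| .
\end{equation}

(1) Use \eqref{incr} and Lemma~\ref{conc} with $\tau=\rho=\delta$. They give $\|\mu_z-T_\delta\mu_z\|_2\le2\epsilon$. By \eqref{eig}, the left side is at least $(1-e^{-\pi^2/2})\|\mu_z^\perp\|_2$.

(2) Now let $\tau=\delta\sqrt p/2$, so that $q_z^*=T_\tau\mathbf 1\{z^*=z\}$. The omitted frequencies are multiplied by at most $e^{-\pi^2p/8}\le1/K$. The squared norms of the indicators sum to one.

(3) Take $\rho=p\delta$. For $\beta>0$, Jensen's inequality, the density bound and Lemma~\ref{conc} give
\[
\E\max_z|\Delta_z|\le\beta^{-1}\ln\big(2\kappa Ze^{\beta^2\tau^2L^2/2}\big).
\]
The best $\beta$ makes this $\tau L\sqrt{2\ln(2K)}\le2\tau L\sqrt p=\rho^\alpha$. Using $z^*(y)$ at $\theta$ loses at most $2\max_z|\mu_z(y)-\mu_z(\theta)|$. By \eqref{incr}, the expected loss is at most $4\rho^\alpha$.
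\end{proof}

Lemma~\ref{bench} shows that a loss logarithmic in $K$ makes the high frequencies of the benchmark polynomially small in $K$. The benchmark is used only in the analysis.

\section{Online Policy Selection}

\subsection{Screening and Learning}
The clusters are handled separately. Each one stores three objects.
\begin{itemize}
\item \textbf{Active Set.} A set $S$ of policies, initially all of them.
\item \textbf{Reference Grade.} A number $c\in[0,1]$, initially zero.
\item \textbf{Weights.} A matrix $A$, initially zero, with one row per active policy and one column per feature.
\end{itemize}
Let $b_s=2^sd\epsilon$, and let $s_0$ be the least nonnegative integer with $b_{s_0}\ge1$. Set
\[
n_s=\big\lceil b_s^{-2}\ln(2Kd4^s)\big\rceil,\qquad\lambda=K\epsilon,\qquad\eta=\frac{\epsilon}{NK^2d}.
\]
A cluster first completes the screening step. It then performs the other two steps for each further student.
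\begin{itemize}
\item \textbf{Screening Step.} For stages $s=s_0-1,\dots,0$, assign each $z\in S$ to $n_s$ new students of the cluster, and let $\bar r_z$ be their mean GPA. At the end of the stage, set $c=\max_{z\in S}\bar r_z$ and delete the policies with $\bar r_z<c-4b_s$.
\item \textbf{Selection Step.} Compute $u=A\phi(\theta_i)$ and its Euclidean projection $q$ onto the probability simplex over $S$. Draw $z_i$ with probabilities $\tilde q_z=(1-1/d)q_z+1/(d|S|)$.
\item \textbf{Update Step.} Put $v=\lambda(u-q)$ and $\hat g_z=(r_i-c)\mathbf 1\{z=z_i\}/\tilde q_z$. Replace $A$ by $A+\eta(\hat g-v)\phi(\theta_i)^\top$.
\end{itemize}

\textbf{Remark}: The single vector $u=q+v/\lambda$ holds both a decision $q$ and an estimate $v$ of the centered mean grades. In the analysis, the approximation error is multiplied by the error of $v$ rather than by the grades. This is why the accuracy $1/K$ in Lemma~\ref{bench} is enough, however small $\epsilon$ is.

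\subsection{Regret Analysis}
\begin{proposition}\label{upper}
The algorithm satisfies $\Reg(I)\lesssim p^\alpha\epsilon I+K^2d^3Nm^W/\epsilon$.
\end{proposition}
\begin{proof}
Say that stage $s$ of a cluster \emph{fails} if it is completed and, for some active $z$, the average of the $n_s$ errors $r_i-\mu_z(\theta_i)$ exceeds $b_s$ in absolute value. By the Hoeffding--Azuma inequality, this has probability at most
\[
2Ze^{-2n_sb_s^2}\le\frac1{\kappa d4^s}.
\]
Consider the following property of a cluster $\C$.
\begin{quote}
$(H_s)$: $S$ contains every policy that is optimal somewhere in $\C$, and $|\mu_z(\theta)-c|\le6b_s$ for all $z\in S$ and $\theta\in\C$.
\end{quote}
Initially $(H_{s_0})$ holds. Suppose that $(H_{s+1})$ holds and stage $s$ ends without failure. Then $|\bar r_z-\mu_z(\theta)|\le b_s+d\epsilon\le2b_s$ throughout $\C$. A policy that is optimal at $\theta$ has $\bar r_z\ge\mu^*(\theta)-2b_s\ge c-4b_s$, so it survives. Every survivor has $|\mu_z(\theta)-c|\le6b_s$. Thus $(H_s)$ holds. Under $(H_s)$, any active policy loses at most $12b_s$ per student. We now count three kinds of students.

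\emph{Students who arrive after a failure in their cluster.} If the first failure is at stage $s$, each later student of the cluster loses at most $12b_{s+1}=24b_s$. Given the history, a student falls in this cluster with probability at most $\kappa m^{-W}$. The total expected loss is at most
\[
I\,m^W\sum_{s\ge0}\frac{1}{\kappa d4^s}\cdot\kappa m^{-W}\cdot24b_s=48\epsilon I .
\]

\emph{Other students in the screening step.} In each cluster they lose at most
\[
\sum_{s<s_0}24Zn_sb_s\le48Z\sum_{s\ge0}\frac{\ln(2Kd4^s)}{2^sd\epsilon}\lesssim\frac{K^2}{\epsilon}.
\]

\emph{Students who arrive after a successful screening.} Here $(H_0)$ holds, so $q^*$ is supported on $S$ throughout $\C$. Let $g(\theta)=(\mu_z(\theta)-c)_{z\in S}$. Projecting $q^*+g/\lambda$ onto the features gives a matrix $A^*$ with
\[
q^*+g/\lambda=A^*\phi+w,\qquad w_z=(q_z^*)^\perp+\mu_z^\perp/\lambda .
\]
The number $c$ does not appear in $w$, because the constant function is a feature. By Bessel's inequality,
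\[
\|A^*\|_F^2\le2+2Z(6d\epsilon/\lambda)^2\le38d^2 .
\]
Hence the potential $\Phi=\|A-A^*\|_F^2/(2\eta)$ starts at no more than $19K^2d^3N/\epsilon$.

Condition on the history and on $\theta_i$, and let $\Phi'$ be the potential after the update. We have $\E\hat g=g$ and $\E\|\hat g\|^2\le\sum_z1/\tilde q_z\le Z^2d$. Expanding the square and using \eqref{count} gives
\[
\E[\Phi-\Phi']\ge\langle g-v,A^*\phi-u\rangle-\frac{\eta N}2\big(\|g-v\|^2+Z^2d\big).
\]
Now $A^*\phi-u=(q^*-q)+(g-v)/\lambda-w$. Since $q$ is the projection of $u$ onto a convex set containing $q^*$, we have $\langle v,q^*-q\rangle\le0$. Therefore
\begin{align*}
\langle g-v,A^*\phi-u\rangle&\ge\langle g,q^*-q\rangle+\frac{\|g-v\|^2}{\lambda}-\langle g-v,w\rangle\\
&\ge\langle g,q^*-q\rangle+\frac{\|g-v\|^2}{2\lambda}-\frac\lambda2\|w\|^2 .
\end{align*}
Our parameters satisfy $\eta N\le1/\lambda$ and $\eta NZ^2d\le\epsilon$. It follows that
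\[
\langle g,q^*-q\rangle\le\E[\Phi-\Phi']+\frac\lambda2\|w\|^2+\frac\epsilon2 .
\]
Sampling from $\tilde q$ instead of $q$ costs at most $12b_0/d=12\epsilon$. The conditional regret of this student is thus at most
\[
\E[\Phi-\Phi']+13\epsilon+\Big(\mu^*-\sum_zq_z^*\mu_z\Big)(\theta_i)+\frac\lambda2\sum_{z=1}^Z\big((q_z^*)^\perp+\mu_z^\perp/\lambda\big)^2(\theta_i).
\]
The last two terms are fixed nonnegative functions of $\theta_i$, so we may sum them over all students. By Lemma~\ref{bench}, their expectations are at most $4p^\alpha\epsilon$ and $\kappa\lambda(K^{-2}+9Z\epsilon^2/\lambda^2)\le10\epsilon$, respectively. The potential terms telescope in each of the $m^W$ clusters. Adding the three contributions proves the claim.
\end{proof}

\subsection{Control Parameter Determination}
\begin{corollary}\label{tuned}
For all $I\ge3$, an algorithm achieves $\Reg(I)\lesssim I\min\{1,p/\sqrt k\}^\alpha$. For $I\ge e^W$, an algorithm achieves
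\[
\Reg(I)\lesssim I\min\big\{1,\ \min\{p,W\}\,h/\sqrt W\big\}^\alpha .
\]
Both use a number of arithmetic operations polynomial in $I$, $Z$ and $W$.
\end{corollary}
\begin{proof}
Suppose that
\begin{equation}\label{cond}
p\le d\qquad\text{and}\qquad(e^6W/d)^d\,m^{W+2\alpha}\le I .
\end{equation}
Since $K^2\le e^{2d}$, $d^4\le5^d$ and $45e^2\le e^6$, we get
\[
K^2d^3Nm^W/\epsilon^2\le K^2d^4Nm^{W+2\alpha}\le I .
\]
Proposition~\ref{upper} then gives $\Reg(I)\lesssim I(p/(m\sqrt d))^\alpha$. Also $Nm^W\le I$, which bounds the running time.

For the first claim, we may assume $k\ge9(p+1)$, since otherwise $p/\sqrt k\gtrsim1$. Take $m=1$ and $d=\lfloor k/9\rfloor\ge\max\{p,k/18\}$. The function $x\ln(e^6W/x)$ increases on $(0,W]$, so
\[
d\ln(e^6W/d)\le\frac k9(5+\ln9+\ell+\ln\ell)\le k\ell\le\ln I .
\]
Thus \eqref{cond} holds, and the first claim follows.

For the second claim, first let $p\le W$. Put $H=I^{1/(2\alpha+W)}\ge1/h$. If $H<e^6$, the first claim suffices, because $k=W$ and $h>e^{-6}$. Otherwise take $d=W$ and $m=\lfloor H/e^6\rfloor$. Then \eqref{cond} holds and $1/m\lesssim h$.

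Finally let $p>W$, which includes $\kappa=\infty$. Here the claim is the known bound \eqref{old}, and we check that its constant is numerical. We may assume $h<1$. By \cite{ab}, there is a polynomial-time $Z$-armed bandit algorithm whose expected regret against any fixed arm is $\lesssim\sqrt{Zn}$ over $n$ rounds with adaptively chosen rewards in $[0,1]$. Take $m=\lfloor1/h\rfloor$ and run this algorithm in each cluster, restarting it after every $n=\lceil I/m^W\rceil\ge Zh^{-2\alpha}$ students. There are at most $m^W+I/n\le3I/n$ runs. Completing a run with fictitious students only adds regret. So, given the history at its start, each run has expected regret $\lesssim\sqrt{Zn}+n(\sqrt W/m)^\alpha\lesssim n(\sqrt Wh)^\alpha$.
\end{proof}

\textbf{Remark}: Distinguishing students within a cluster is essential to this gain. Take uniform arrivals and two policies with means $\frac12\pm\frac18m^{-\alpha}\sin(2\pi mx)$, where $x$ is the first coordinate of the context. Assumption~\ref{sim} holds, and a rule that sees only the student's cluster loses $m^{-\alpha}/(4\pi)$ per student. At the usual choice $m\asymp1/h$, this exceeds the rate \eqref{new} by a factor of order $W^{\alpha/2}$.

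\section{Limits of Personalization}
Both lower bounds use Bernoulli rewards with means $\frac12+\epsilon f$, where $f$ takes values in $[0,1]$ and is $(1/\rho)$-Lipschitz. In this section $\epsilon=\frac14\min\{1,\rho\}^\alpha$. Such means satisfy Assumption~\ref{sim}, because $\epsilon\min\{1,t/\rho\}\le t^\alpha$. We write $|V|$ for the volume of a set $V\subseteq\Theta$.

\subsection{Large Student Populations}
The usual construction puts a bump in each cube of a grid. In high dimension, however, almost every point of a cube is very close to its boundary. We use random cells with thicker interiors, and give different groups of policies different partitions.

\begin{proposition}\label{low1}
For every $I\ge1$,
\[
R^*\gtrsim I\min\big\{1,\ \min\{p,W\}\min\{1,h\}/\sqrt W\big\}^\alpha .
\]
\end{proposition}
\begin{proof}
Replacing $\kappa$ by $\min\{\kappa,e^W\}$ does not change the claimed bound, so assume $\kappa\le e^W$. Form $J=\min\{\lfloor Z/2\rfloor,\lceil e^W\rceil\}$ disjoint groups of $B=\lfloor Z/J\rfloor\ge\max\{2,Z/(2J)\}$ policies. Set
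\[
a=\ln(3\kappa J),\qquad m=\big\lceil e^{20}/\min\{1,h\}\big\rceil,\qquad\rho=\frac a{8m\sqrt W}.
\]
Then $\min\{p,W\}\le a\le4W$, and it suffices to prove $R^*\gtrsim\epsilon I$.

\emph{Cells.} Let $y$ range over the centers of the $m^W$ grid cubes, and let $\gamma_{j,y}$, $j\le J$, be independent standard Gumbel variables. In group $j$, the score of $y$ at $\theta$ is $\gamma_{j,y}-4m\|\theta-y\|_1$. Let $D_{j,y}(\theta)$ be this score minus the largest score of another center. This function is $8m\sqrt W$-Lipschitz. Define
\[
V_{j,y}=\{D_{j,y}>0\},\qquad G=\bigcup_{j,y}\{D_{j,y}\ge a\},\qquad Q=\sum_{j,y}|V_{j,y}|^2 .
\]
The cells $V_{j,y}$ of one group are disjoint.

Let $w_y(\theta)$ be proportional to $e^{-4m\|\theta-y\|_1}$, with $\sum_yw_y=1$. A maximum of independent shifted Gumbel variables is a shifted Gumbel variable, and the difference of two independent ones is logistic. Hence, for $t\ge0$,
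\[
\Prob\big(D_{j,y}(\theta)\ge t\big)=\frac{w_y}{w_y+e^t(1-w_y)}\ge e^{-t}w_y,
\]
with equality at $t=0$. Summing over $y$ and using the independence of the groups gives
\[
\E|G|\ge1-(1-e^{-a})^J\ge1-e^{-1/(3\kappa)}\ge\frac1{4\kappa}.
\]
Some center is within $\ell_1$-distance $W/(2m)$ of $\theta$. Thus $w_y(\theta)\le e^{2W-4m\|\theta-y\|_1}$, and so $\int_\Theta\sqrt{w_y}\le(e/m)^W$. Two points $\theta,\theta'$ both lie in $V_{j,y}$ with probability at most $\sqrt{w_y(\theta)w_y(\theta')}$. Therefore
\[
\E Q\le Q_0:=J(e^2/m)^W .
\]
It follows that $\E[\,|G|-Q/(8\kappa Q_0)\,]\ge1/(8\kappa)$. We can thus fix an outcome with $|G|\ge1/(8\kappa)$ and $Q\le8\kappa Q_0$.

\emph{Environment.} Draw the contexts independently and uniformly from a set of volume $1/\kappa$ that contains $G$ or is contained in $G$. Then $\Prob(\theta_i\in G)\ge1/8$. Give each cell an independent label $\zeta_{j,y}$, uniform on group $j$, and put
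\[
\mu_z=\frac12+\epsilon\sum_{j,y:\ \zeta_{j,y}=z}\min\{1,(D_{j,y})_+/a\}.
\]
The summands are $(1/\rho)$-Lipschitz and are positive on disjoint sets. Their sum equals their maximum, so $\mu_z$ has the required form.

\emph{Regret.} Fix $i$ and condition on $\theta_1,\dots,\theta_i$. Call a cell \emph{current} if it contains $\theta_i$; each group has at most one. Let $n$ count the pairs formed by an earlier student and a current cell containing that student's context. Then $\E n\le I\kappa^2Q$. Call $z_i$ a \emph{hit} if it is the label of a current cell. If $\theta_i\in G$ and there is no hit, student $i$ loses $\epsilon$.

Condition also on the labels of the other cells. Let $P_\zeta$ be the law of the history up to the choice of $z_i$ when the current labels are $\zeta$. Let $P_0$ be that law when the summands of the current cells are deleted. Averaged over $\zeta$, the $P_0$-probability of a hit is at most $1/B\le1/2$.

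For $0\le x\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+x))\le4x^2$. An earlier student contributes to $\mathrm{KL}(P_0\|P_\zeta)$ only by lying in a current cell and receiving its label. Since $P_0$ does not depend on $\zeta$, the chain rule bounds the average of this divergence by $4\epsilon^2n/B$. The inequalities of Pinsker and Jensen now give
\[
\Prob(\theta_i\in G\text{ and no hit})\ge\frac1{16}-\sqrt{2\epsilon^2I\kappa^2Q/B}.
\]
Using $\epsilon^2\le Wm^{-2\alpha}$, $\kappa\le e^W$ and $J\le2e^W$, the quantity under the root is at most
\[
128We^{7W}(mh)^{-(W+2\alpha)}\le128We^{-13W}\le2^{-10}.
\]
Each student therefore loses at least $\epsilon/32$ on average over the labels. Some fixed labeling has regret at least $\epsilon I/32$.
\end{proof}

\subsection{Small Student Populations}
When $W$ is much larger than $\ln I$, overlapping random waves can be harder to learn than disjoint cells.

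\begin{proposition}\label{low2}
For $3\le I\le e^W$,
\[
R^*\gtrsim I\min\big\{1,\ \sqrt{p/k}+p/\sqrt{\ln I}\big\}^\alpha .
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{low1} to the first $\lceil\ln I\rceil$ coordinates, and let the others be uniform and irrelevant. The corresponding value of $h$ is at least $1/e$, so $R^*\gtrsim I\min\{1,p/\sqrt{\ln I}\}^\alpha$. This proves the claim if $\ell\le40p$. Assume from now on that $\ell>40p$.

\emph{Waves.} Put $d=\lceil2k\rceil+1\le4\ln I$ and $B=\lfloor W/d\rfloor$. Since $W/\ln I=e^{\ell-1}$ and $\ell>27$,
\[
B\ge e^{\ell/2}\ge K^{20},\qquad B^d\ge e^{k\ell}B\ge IK^{20}.
\]
Arrange $dB$ of the coordinates as $x_{b,n}$, with $b\le d$ and $n\le B$. Let $J=\lfloor Z/2\rfloor$. Let $X_1,\dots,X_J$ be independent centered stationary Gaussian fields on $\mathbb R^W$ with covariance
\[
\Gamma(x)=\prod_{b=1}^d\frac1B\sum_{n=1}^B\cos(2\pi x_{b,n}).
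\]
These are random trigonometric polynomials of period one. Put $M=\lfloor\kappa\rfloor$ and choose $u$ with $\Prob(|X_j(0)|\ge u)=1/(2MJ)$. Since $\max\{2,K/3\}\le2MJ\le K$, we have $u\gtrsim\sqrt p$. Set $\rho=u/(4\pi\sqrt d)$. Then $\min\{1,\rho\}\gtrsim\min\{1,\sqrt{p/k}\}$, so again it suffices to prove $R^*\gtrsim\epsilon I$.

The increments satisfy $\E(X_j(x)-X_j(x'))^2\le4\pi^2\|x-x'\|^2/B$, where only the $dB$ coordinates in use are counted. The right side is the increment variance of the linear field $2\pi B^{-1/2}\langle\xi,x\rangle$, with $\xi$ standard Gaussian in $\mathbb R^{dB}$. By the Sudakov--Fernique comparison \cite{at},
\[
\E\sup_{\|y\|\le\rho}\big(X_j(x+y)-X_j(x)\big)\le2\pi\rho\sqrt d=u/2 .
\]
The supremum of a centered Gaussian process with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$ \cite{at}. Hence, for fixed $x$ and either sign $\sigma$,
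\begin{equation}\label{osc}
\Prob\Big(\sup_{\|y\|\le\rho}\sigma\big(X_j(x+y)-X_j(x)\big)\ge u\Big)\le e^{-dB/2}.
\end{equation}

\emph{Environment.} Index $2J$ policies by pairs $(j,\sigma)$, and put
\[
\mu_{j,\sigma}(\theta)=\frac12+\epsilon\Big(1-\frac{\mathrm{dist}(\theta,\{\sigma X_j\ge u\})}{\rho}\Big)_+ .
\]
A leftover policy has mean $1/2$. Call a point $x$ \emph{special} if $|X_j(x)|\ge u$ for some $j$. For each student, draw $M$ independent uniform candidates. The context is the first special candidate, or the first candidate if none is special. Given the fields, the contexts are i.i.d.\ with density at most $M\le\kappa$.

\emph{Information.} The \emph{signature} $\Sigma(x)$ lists the sign of $X_j(x)$ and the indicator of $|X_j(x)|\ge u$, for all $j$. It takes $4^J$ values, and its law $P_\Sigma$ does not depend on $x$.

Fix a student $i$ and one of this student's candidates. Let $U$ consist of the algorithm's random seed and all candidates drawn earlier. It is independent of the fields. Let $H$ consist of the signatures of those earlier candidates and the rewards $r_1,\dots,r_{i-1}$. The entropy of $H$ is at most $IMJ\ln4+I\ln2\le2IK$.

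Consider the $B^d$ shifts $v$ given by $v_{b,n}=nt_b/B$, where $t\in\{0,\dots,B-1\}^d$. Distinct shifts satisfy $\Gamma(v-v')=0$. So, for fixed $x$, the signatures $\Sigma(x+v)$ are independent, also given $U$. Their mutual informations with $H$ therefore satisfy
\[
\sum_v\mathrm{MI}\big(\Sigma(x+v);H\mid U\big)\le\mathrm{MI}\big((\Sigma(x+v))_v;H\mid U\big)\le2IK .
\]
The new candidate $x$ is uniform and independent of $U$, $H$ and the fields. Each $x+v$ is also uniform modulo one. Averaging over $x$ gives
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(\Sigma(x)\mid U,H,x)\,\big\|\,P_\Sigma\big)\le2IK/B^d .
\]
Now consider the joint law of the seed, the rewards before student $i$, and all candidates and signatures up to and including those of student $i$. Compare it with the \emph{ideal} law, in which the last $M$ signatures are fresh independent draws from $P_\Sigma$. By the chain rule, the divergence is at most $2MIK/B^d\le K^{-18}$. By Pinsker's inequality, the total variation distance is at most $2^{-9}$.

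\emph{Regret.} Under the ideal law, some candidate of student $i$ is special with probability at least $1-e^{-1/2}>0.39$. The choices of $\theta_i$ and $z_i$ do not use the new signs, which are independent and fair. So, with probability at least $0.19$, the context is special and $z_i$ is either the leftover policy or a pair $(j,\sigma)$ with $\sigma X_j(\theta_i)<0$. Under the true law this event has probability at least $0.18$.

On this event $\mu^*(\theta_i)=\frac12+\epsilon$. The selected policy has mean $\frac12$, unless the event in \eqref{osc} occurs for one of the $2MJ$ choices of candidate, field and sign. That exception has probability at most $Ke^{-dB/2}<0.01$. Each student thus loses at least $\epsilon/6$ on average over the fields, and some fixed outcome of the fields has regret at least $\epsilon I/6$.
\end{proof}

\subsection{Minimax Regret and Its Implications}
\begin{theorem}\label{main}
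Let $W\ge1$, $Z\ge2$, $\alpha\in(0,1]$ and $\kappa\in[1,\infty]$.

(1) If $I\ge e^W$, then
\[
R^*\asymp I\min\left\{1,\ \frac{\min\{\ln(\kappa Z),W\}}{\sqrt W}\Big(\frac ZI\Big)^{\frac1{2\alpha+W}}\right\}^\alpha .
\]

(2) If $3\le I\le e^W$, then, with $p=\ln(\kappa Z)$ and $k=\ln I/\ln(eW/\ln I)$,
\[
I\min\Big\{1,\ \sqrt{\frac pk}+\frac p{\sqrt{\ln I}}\Big\}^\alpha\lesssim R^*\lesssim I\min\Big\{1,\ \frac p{\sqrt k}\Big\}^\alpha .
\]
The upper bounds are attained in polynomial time.
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{tuned}, and the lower bound in (2) is Proposition~\ref{low2}. If $h\le1$, the lower bound in (1) is Proposition~\ref{low1}. If $h>1$, then $Z>I\ge e^W$, so $p>W$ and that proposition gives $R^*\gtrsim I$.
\end{proof}

Part (1) shows that, for fixed $\alpha$, the factor $W^{\alpha/2}$ in \eqref{old} is needed only when $\kappa Z$ is exponential in $W$. Either the arrivals must be able to concentrate on an exponentially small set, or there must be exponentially many policies.

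Part (2) gives the number of students needed. Fix $\alpha$, $Z$, a finite $\kappa$ and a small target $\varepsilon$ for the average regret. If $I=W^t$, then $k\to t$ as $W\to\infty$, so $R^*/I$ is of order $\min\{1,t^{-\alpha/2}\}$. For large $W$, the target is therefore first reached at $W^{\Theta(\varepsilon^{-2/\alpha})}$ students, with constants depending on $\alpha$ and $\kappa Z$. With arbitrary arrivals, Proposition~\ref{low1} shows that more than $ZW^{W/2}$ students are necessary.

\section{Conclusion}
We determined the minimax regret of the policy selection problem of \cite{xu}, up to numerical constants, for all $I\ge e^W$ and all density bounds from uniform to unrestricted arrivals. We also showed that a population polynomial in the number of student attributes suffices for any fixed accuracy when $\kappa Z$ is fixed. The constants were not optimized, and the algorithms use $I$, $\alpha$ and $\kappa$ as inputs. For $I<e^W$, the two bounds in Theorem~\ref{main} can differ by a factor of order $\min\{p,\ell\}^{\alpha/2}$. Closing this gap remains open.

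\end{document}
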